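\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Outside its support, one static multiplicative control imitates any additive control: reaction-diffusion equations with sign-changing data in dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $y_t=\Delta y+v\one_Oy+f(y)$ in a bounded domain $\Omega\subset\R^d$, $d\ge2$. Here $f$ is globally Lipschitz with $f(0)=0$, and $O$ is a connected open set, however small, in which the initial state changes sign. We prove that every trajectory produced by a time-dependent additive control in $O$ can be approximated by the trajectory of a single time-independent potential $v\in C_c^\infty(O)$. The approximation is uniform on any prescribed time interval, and holds in $L^2$ outside a subset of $O$ of arbitrarily small measure that contains the support of $v$. Hence one static localized control steers the state approximately to any target outside such a subset, in any prescribed time. Two static localized controls give approximate controllability in the whole of $L^2(\Omega)$, and in general one does not. The proof builds, inside $O$, many thin chambers that amplify exponentially small samples of the initial state. The exponentials they emit add up to the required control.
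\end{abstract}

{\bf Keywords}: Semilinear parabolic equation, bilinear control, static control, locally supported control, approximate controllability.

\section{Introduction}

This paper deals with the control system
\begin{equation}\label{Eq}
\left\{
\begin{array}{ll}
y_t=\Delta y+v\one_Oy+f(t,x,y) & \mbox{in } (0,T)\times\Omega,\\
y=0 & \mbox{on } (0,T)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega), &
\end{array}\right.
\end{equation}
where $T>0$, $\Omega\subset\R^d$ is bounded, connected, open and smooth, and $O\subset\Omega$ is open and connected. The measurable function $f:[0,T]\times\Omega\times\R\to\R$ satisfies, for some $L>0$ and all values of the variables,
\begin{equation}\label{F}
f(t,x,0)=0,\qquad |f(t,x,r)-f(t,x,r')|\le L|r-r'|,\qquad |f(t,x,r)-f(t',x',r)|\le L .
\end{equation}
In particular, $f$ may be any Lipschitz function of $r$ that vanishes at $0$. The reaction rate $v$ is the control, and it is called \emph{static} when it does not depend on $t$. We compare (\ref{Eq}) with the additively controlled system
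\begin{equation}\label{Add}
z_t=\Delta z+f(t,x,z)+u(t,x)\one_O,\qquad z|_{\partial\Omega}=0,\qquad z(0)=y_0 .
\end{equation}

By the work of Fabre, Puel and Zuazua \cite{FPZ}, systems like (\ref{Add}) are approximately controllable in any time and from any open set. Much less is known about (\ref{Eq}), and most results need a control that acts on all of $\Omega$. Khapalov \cite{K03} treated nonnegative states; see also \cite{K10,Flo}. Cannarsa and Khapalov \cite{CK}, and then Cannarsa, Floridia and Khapalov \cite{CFK}, treated one-dimensional states with finitely many changes of sign. In several dimensions, Khapalov \cite{K20} moved zero hyperplanes in a parallelepiped. Duca, Pozzoli and Urbani \cite{DPU} obtained small-time approximate controllability on the torus, between states of the same sign, with finitely many time-dependent controls.

For a fixed proper subset $O$ there are negative results. Fern\'andez and Khapalov \cite{FK} proved that nonnegative approximate controllability then fails for the one-dimensional heat equation, and they recovered it by moving the support. Liu \cite{Liu} recently extended the negative result to quasilinear equations. On the positive side, Ouzahra \cite{Ouz} showed that one static control supported in $O$ approximately reaches the targets $y^d=e^{a\one_O}y_0$ with $a\in L^\infty$, in a short time that depends on the data and on the precision. These targets have the sign of $y_0$ and coincide with $y_0$ outside $O$. To prescribe the time of steering, he used time-dependent controls on the whole domain.

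The paper \cite{Ouz} thus considers three restrictions: a static control, a local support and a prescribed time. We ask what can be achieved under all three at once. Can a fixed function $v(x)$, supported in a small set, steer the state in the region where it does not act?

We show that it can, provided that $d\ge2$ and $y_0$ changes sign in $O$. In that case static multiplicative controls can do, outside their support and up to an arbitrarily small error, everything that time-dependent additive controls can do. This holds for whole trajectories as well as for final states. We are not aware of an earlier result giving approximate controllability of (\ref{Eq}) to arbitrary targets from a fixed proper subset, even with time-dependent controls.

Section \ref{main} states the results and outlines the proof. Section \ref{prel} collects the tools, and Section \ref{proofs} contains the proofs.

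\section{Main results}\label{main}

We say that $y_0$ \emph{changes sign} in a set $U$ if both $\{y_0>0\}$ and $\{y_0<0\}$ meet $U$ in a set of positive measure. We write $|U|$ for Lebesgue measure and $r^\pm=\max(\pm r,0)$.

\begin{theorem}\label{thm}
Let $d\ge2$, let $f$ satisfy (\ref{F}), and let $y_0\in L^2(\Omega)$ change sign in the connected open set $O$. Let $T>0$, let $u\in L^2((0,T)\times O)$, and let $z$ be the solution of (\ref{Add}). Then for every $\epsilon>0$ there are an open set $E\subset O$ with $|E|<\epsilon$ and a static control $v\in C_c^\infty(E)$ such that the solution of (\ref{Eq}) satisfies
\begin{equation}\label{track}
\sup_{0\le t\le T}\|y(t)-z(t)\|_{L^2(\Omega\setminus E)}<\epsilon .
\end{equation}
\end{theorem}

The first consequence answers the question of the introduction.

\begin{corollary}\label{cor1}
Let $d$, $f$, $O$ and $y_0$ be as in Theorem \ref{thm}. For all $T>0$, $y^d\in L^2(\Omega)$ and $\epsilon>0$, there are an open set $E\subset O$ with $|E|<\epsilon$ and a static control $v\in C_c^\infty(E)$ such that
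$$\|y(T)-y^d\|_{L^2(\Omega\setminus E)}<\epsilon.$$
In particular, the restrictions to $\Omega\setminus O$ of the states reached at time $T$ by static controls are dense in $L^2(\Omega\setminus O)$.
\end{corollary}

A single switch removes the exceptional set.

\begin{corollary}\label{cor2}
Let $d$, $f$, $O$ and $y_0$ be as in Theorem \ref{thm}. For all $T>0$, $y^d\in L^2(\Omega)$ and $\epsilon>0$, there are $T_1\in(0,T)$ and $v_1,v_2\in L^\infty(O)$ such that the control equal to $v_1(x)$ for $t<T_1$ and to $v_2(x)$ for $t>T_1$ gives
$$\|y(T)-y^d\|_{L^2(\Omega)}<\epsilon.$$
\end{corollary}

When the support may be placed anywhere, a static control follows any continuous curve.

\begin{corollary}\label{cor3}
Let $d\ge2$, $O=\Omega$, $T>0$, and let $f$ satisfy (\ref{F}). For $y_0\in L^2(\Omega)$ the following are equivalent.

(i) $y_0$ changes sign in $\Omega$.

(ii) For every $z\in C([0,T];L^2(\Omega))$ with $z(0)=y_0$ and every $\epsilon>0$, estimate (\ref{track}) holds for some open set $E\subset\Omega$ with $|E|<\epsilon$ and some static $v\in C_c^\infty(E)$.
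\end{corollary}

The next statement shows the limits of these results.

\begin{proposition}\label{sharp}
(a) If $f=0$, then $\|y(T)+y_0\|_{L^2(\Omega)}\ge\|y_0\|_{L^2(\Omega)}$ for every static $v\in L^\infty(O)$.

(b) Let (\ref{F}) hold, let $\overline O\subset\Omega$, and let $y_0\in L^\infty(\Omega)$ satisfy $y_0\ge c>0$ in a neighbourhood of $\overline O$. Then there are $T_*,C>0$ such that, if $T\le T_*$, we have $y\ge-C$ for every $v\in L^\infty((0,T)\times O)$.
\end{proposition}

\begin{remark}
$\bullet$ By (a), the set $E$ cannot be omitted in Theorem \ref{thm} and Corollary \ref{cor1}, and the number of static controls in Corollary \ref{cor2} is optimal. By (b), a change of sign far from $O$ is not enough, even for time-dependent controls.

$\bullet$ The results are false for $d=1$. There the number of changes of sign cannot increase \cite{Ang}, so a target with more changes of sign than $y_0$ cannot be approached, even in measure.

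$\bullet$ We give no bound on $v$, and the state inside $E$ is in general very large. The nonlinearity in \cite{Ouz} may be a nonlocal Lipschitz map of $L^2(\Omega)$, and the initial state there may have one sign. Neither case is covered here.
\end{remark}

\begin{example}
Let $\Omega$ be the unit disc, $y_0=x_1-x_2$, $f=\sin y$, and let $O$ be an arbitrarily small disc centred at the origin. The local result of \cite{Ouz} applies to targets equal to $x_1-x_2$ outside $O$. By Corollary \ref{cor1}, one smooth potential supported in $O$ brings the state outside $O$, at any given time, as close as we wish to $-y_0$, to a constant, or to a checkerboard pattern.
\end{example}

\noindent{\it Outline and main ideas for the proofs.}
For $v=q-\Delta h/h$, the substitution $y=hw$ turns the linear part of (\ref{Eq}) into
$$h^2w_t=\mathrm{div}(h^2\nabla w)+qh^2w .$$
A static potential can therefore create insulating walls, where $h$ is small, and regions of large heat capacity, where $h$ is large. We use this to divide a part of $O$ into thin chambers. Each chamber passes through both $\{y_0>0\}$ and $\{y_0<0\}$, and communicates with the exterior through a small window.

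We choose $h$ so that a chamber collects a prescribed tiny amount of the initial state, of the sign we want. A large constant $q$ amplifies it, and the window emits a signal close to $ae^{\lambda t}$. If $|a|\le Re^{-4\lambda\tau/5}$, the heat capacity can be taken so large that the exterior has almost no influence on this signal up to time $\tau$. The values of $h$ are spread over many scales, so that on average $f$ only shifts the rate $\lambda$ by a constant. The identity
\begin{equation}\label{phr}
1-\exp\big(-e^{\Lambda(t-t_*)}\big)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\,e^{-k\Lambda t_*}e^{k\Lambda t}
\end{equation}
shows that such signals combine into an approximate step at any time $t_*\ge4\tau/5$. They can thus produce any boundary control supported in $(4\tau/5,\tau)$. Finally, we cover almost all of $(0,T)$ by finitely many such intervals and use one family of chambers for each. Every family also cancels the uncontrolled output of the earlier ones.

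\begin{remark}
Several ingredients are classical. The substitution $y=hw$ is the ground state transform. Thin layers giving Robin conditions are studied in \cite{BCF}, and the use of high-contrast fibres to produce unusual limits is familiar in homogenization \cite{CS}. Identity (\ref{phr}) is Phragm\'en's discontinuous factor \cite{Phr}. Lemma \ref{runge} combines the duality proof of parabolic Runge theorems (see \cite{EGP}) with the fixed point method of \cite{FPZ}. The second control in Corollary \ref{cor2} is the short strong reaction of \cite{K03,Ouz}. Static controls acting through their eigenfunctions appear in \cite{K10,K20}, where one mode dominates in large time. Here many growing modes nearly cancel on a fixed time interval.
\end{remark}

\section{Preliminaries}\label{prel}

From now on $d\ge2$ and (\ref{F}) holds.

\subsection{Quadratic forms and evolution equations}

Let $\cE$ be a closed, densely defined, nonnegative quadratic form on a Hilbert space $H$, with domain $V$ and operator $\mathcal A:V\to V'$. Let $\cF:[0,T]\times H\to H$ be measurable in $t$ and uniformly Lipschitz in the second variable, with $\cF(t,0)=0$. The problem
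\begin{equation}\label{abs}
Y'+\mathcal AY=\cF(t,Y)+b,\qquad Y(0)=Y_0,
\end{equation}
has a unique solution in $\mathcal W=C([0,T];H)\cap L^2(0,T;V)$. It is a Lipschitz function of $(Y_0,b)\in H\times L^2(0,T;V')$. We shall use three facts.

\medskip
{\bf (P1)} \emph{Weak inputs.} Suppose that the embedding $V\subset H$ is compact and that $\gamma$ is a compact operator from $V$ to a Hilbert space $X$. Let $g_n\rightharpoonup0$ in $L^2(0,T;X)$. Let $Y_n$ solve (\ref{abs}) with $Y_0=0$, $b=\gamma^*g_n$, and nonlinearities $\cF_n$ having a common Lipschitz constant. Then $Y_n\to0$ in $\mathcal W$. Indeed, $(\gamma Y_n)$ is relatively compact in $L^2(0,T;X)$ by the Aubin--Lions lemma, and the energy estimate gives
$\|Y_n\|_{\mathcal W}^2\le C\sup_t|\int_0^t(g_n,\gamma Y_n)_X|\to0$.
We apply this to differences of solutions.

\medskip
{\bf (P2)} \emph{Mosco convergence.} Extend forms by $+\infty$ outside their domains. One says that $\cE_j\to\cE$ in the sense of Mosco if two conditions hold: $Y_j\rightharpoonup Y$ in $H$ implies $\liminf\cE_j(Y_j)\ge\cE(Y)$, and every $Y\in V$ is a strong limit in $H$ of a sequence with $\cE_j(Y_j)\to\cE(Y)$. The semigroups then converge strongly, uniformly on $[0,T]$ (see \cite{Mos}, Section 2). By the variation of constants formula and Gronwall's inequality, the solutions of (\ref{abs}) with $b=0$ and fixed $\cF$ and $Y_0$ converge in $C([0,T];H)$.

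\medskip
{\bf (P3)} \emph{Unique continuation} \cite{SS}. Let $U$ be open and connected, and let $\varphi\in L^2(t_0,t_1;H^1_{loc}(U))$ solve $\varphi_t+\Delta\varphi+\pi\varphi=0$ with $\pi\in L^\infty$. If $\varphi=0$ on $(t_0,t_1)\times U'$ for a nonempty open set $U'\subset U$, then $\varphi=0$ on $(t_0,t_1)\times U$.

\subsection{Technical lemmas}

\begin{definition}
Let $\ell>0$, $Q=(0,\ell)^{d-1}$ and $B=Q\times(0,\ell)$, with coordinates $(\xi,s)$. A \emph{cell} is a set $K=\Psi(\overline B)\subset\Omega$ in which $y_0$ changes sign, where the \emph{chart} $\Psi$ is a smooth diffeomorphism of $\R^d$ that equals a translation near $\overline Q\times\{0\}$. The \emph{window} of $K$ is $\Sigma=\Psi(Q\times\{0\})$, which we identify with $Q$.
\end{definition}

\begin{lemma}\label{cells}
(i) Let $y_0$ change sign in a connected open set $U_0\subset\Omega$. For every $N$ there are $N$ disjoint cells in $U_0$ such that any connected open set containing $U_0$ stays connected when any number of them is removed.

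(ii) Given a cell and $\eta>0$, one can change its chart, keeping $K$ and $\Sigma$, and find $c_0>0$, so that $|Q\setminus S|<\eta$, where
$$S=\Big\{\xi\in Q:\ \int_0^\ell y_0^\pm(\Psi(\xi,s))\,ds\ge c_0\ \mbox{ for both signs}\Big\}.$$
\end{lemma}

\begin{proof}
Since $d\ge2$, the compactly supported diffeomorphisms of a connected open set act transitively on $k$-tuples of distinct points.

(i) Take $N$ small disjoint closed cubes in $U_0$ and two interior points in each. The complement in $U_0$ of their bottom faces is connected. A compactly supported diffeomorphism of this complement sends one point of each pair to a density point of $\{y_0>0\}$ and the other to a density point of $\{y_0<0\}$. The images of the cubes are cells. The connectedness property holds for the cubes and is preserved by the diffeomorphism.

(ii) Take disjoint closed boxes $B_\pm=Q'\times I_\pm\subset B$ with $|Q\setminus Q'|<\eta/2$, and let $p_\pm$ be their centres. After composing $\Psi$ with a compactly supported diffeomorphism of $B$, we may assume that $p_\pm$ is a density point of $\{\pm y_0\circ\Psi>0\}$. Compose again with the time-$k$ flow of a vector field that is compactly supported in $B$ and equals $p_\pm-p$ at the points $p\in B_\pm$. On $B_\pm$ this flow is the homothety of centre $p_\pm$ and ratio $e^{-k}$. For large $k$, the new chart therefore satisfies $\pm y_0\circ\Psi>0$ on all but an arbitrarily small part of $B_\pm$. Apply Fubini's theorem and take $c_0$ small.
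\end{proof}

A \emph{perforated domain} is a set $G=\Omega\setminus\bigcup_jK_j$, where the $K_j$ are finitely many disjoint cells (possibly none) with windows $\Sigma_j$. Its boundary is Lipschitz. On $V_G=\{\phi\in H^1(G):\phi|_{\partial\Omega}=0\}$ we consider the form
$$\cE_G(\phi)=\int_G|\nabla\phi|^2+\sum_j\int_{\Sigma_j}\phi^2 .$$
Given $v\in C_c^\infty(G)$, one of the cells $K$, and a square integrable input $g$ on its window $\Sigma$, we study the problem
\begin{equation}\label{PG}
\langle y_t,\phi\rangle+\cE_G(y,\phi)=\int_G\big(vy+f(t,x,y)\big)\phi+\int_\Sigma g\phi,\qquad\phi\in V_G .
\end{equation}
Thus $\partial_\nu y+y=g$ on $\Sigma$. For $G=\Omega$ the last term is absent, and we recover the equation in (\ref{Eq}) if $v$ is supported in $O$.

\begin{lemma}\label{runge}
Let $U\Subset\Omega$ be an open set containing the cells, with $U\cap G$ connected, and let $v\in C_c^\infty(U\cap G)$. Let $z$ solve the equation and the boundary condition in (\ref{Add}) on $(t_0,t_1)$, with $u=0$ outside $U$. Let $y_1\in L^2(G)$ coincide with $z(t_0)$ on $\Omega\setminus U$. Then for every $\eta>0$ there is $g\in L^2((t_0,t_1)\times\Sigma)$ such that the solution of (\ref{PG}) with $y(t_0)=y_1$ satisfies
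$$\|y-z\|^2_{L^2((t_0,t_1)\times(\Omega\setminus U))}+\|y(t_1)-z(t_1)\|^2_{L^2(\Omega\setminus U)}<\eta^2 .$$
\end{lemma}

\begin{proof}
Let $\mathcal Or$ be the pair formed by the restrictions of $r$ and $r(t_1)$ to $\Omega\setminus U$, so that the left side above is $\|\mathcal O(y-z)\|^2$. Choose $\zeta$ vanishing near the cells, with $1-\zeta\in C_c^\infty(U)$. Then $z_1=\zeta z$ solves (\ref{PG}) with $g=0$ and an extra source $u_1\in L^2$ that vanishes outside $U$. The difference $r=y-z_1$ must solve
\begin{equation}\label{diff}
r_t=\Delta r+vr+f(t,x,z_1+r)-f(t,x,z_1)-u_1,\qquad r(t_0)=r_0,
\end{equation}
with the boundary conditions of (\ref{PG}), where $r_0=y_1-z_1(t_0)$ vanishes outside $U$. Let $\mathcal P$ be the closed ball of radius $L$ in $L^\infty((t_0,t_1)\times G)$, with its compact metrizable weak-$*$ topology. For $\pi\in\mathcal P$, let $r[\pi,g]$ solve (\ref{diff}) with the difference of the two $f$-terms replaced by $\pi r$.

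\emph{The linear problem.} Fix $\pi$. For a pair $\psi=(\psi_0,\psi_1)$ in the target space of $\mathcal O$, extended by zero, let $\varphi$ solve $-\varphi_t=\Delta\varphi+(v+\pi)\varphi+\psi_0$, $\varphi(t_1)=\psi_1$, with the homogeneous boundary conditions. Then
$$(\mathcal Or[\pi,g],\psi)=\int_Gr_0\varphi(t_0)-\int_{t_0}^{t_1}\!\!\int_Gu_1\varphi+\int_{t_0}^{t_1}\!\!\int_\Sigma g\varphi .$$
Suppose that $\psi$ is orthogonal to the range of the linear map $g\mapsto\mathcal O(r[\pi,g]-r[\pi,0])$. Then $\varphi=0$ on $\Sigma$. By the weak formulation, the extension of $\varphi$ by zero is a solution in the union of $U\cap G$ and a small ball centred at a point of $\Sigma$. By (P3), $\varphi=0$ in $U\cap G$, so $(\mathcal Or[\pi,0],\psi)=0$. Hence $\mathcal Or[\pi,0]$ lies in the closure of that range, and some $g_\pi$ gives $\|\mathcal Or[\pi,g_\pi]\|<\eta/2$.

\emph{The fixed point.} By (P1), $r[\pi,g]\in C([t_0,t_1];L^2(G))$ depends continuously on $(\pi,g)\in\mathcal P\times L^2$. So $g_\pi$ still works for the potentials in a neighbourhood of $\pi$. Since $r[\pi,g]$ is affine in $g$, a finite partition of unity on $\mathcal P$ gives a continuous map $\pi\mapsto g(\pi)$ with $\|\mathcal Or[\pi,g(\pi)]\|<\eta/2$ for all $\pi$. For $\alpha>0$ put
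$$\Pi_\alpha(r)=\frac{r\,\big(f(t,x,z_1+r)-f(t,x,z_1)\big)}{r^2+\alpha^2}.$$
The map $\pi\mapsto\Pi_\alpha(r[\pi,g(\pi)])$ is continuous from $\mathcal P$ to itself, so it has a fixed point $\pi$ by the Schauder--Tychonoff theorem. Then $r[\pi,g(\pi)]$ solves (\ref{diff}) up to a source bounded by $L\alpha$. The exact solution with the same input differs from it by at most $C\alpha$ in $C([t_0,t_1];L^2(G))$, with $C$ independent of the input. Take $\alpha$ small.
\end{proof}

\begin{remark}\label{fpz}
The same proof applies with $G=\Omega$, $v=z_1=u_1=0$, $r_0=y_0$, the input $u\one_O$ in place of $g$, and $r(T)-y^d$ in place of $\mathcal Or$. Indeed, by (P3) an adjoint state that vanishes in $O$ vanishes everywhere. This gives the theorem of \cite{FPZ} for our nonlinearities: the final states $z(T)$ of (\ref{Add}) are dense in $L^2(\Omega)$.
\end{remark}

We now describe what will be placed in a cell $K$ of $G$. Put $G^+=G\cup K$, which is a perforated domain with one hole fewer. Let $\mathcal Q_n$ be the partition of $Q$ into $n^{d-1}$ equal open cubes. For $\sigma\in\mathcal Q_n$, we call $D=D_\sigma=\Psi(\sigma\times(0,\ell))$ a \emph{chamber}. Given $h,q\in L^\infty(K)$ with $\mathrm{ess\,inf}\,h>0$, consider in each chamber the problem
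\begin{equation}\label{PC}
\begin{gathered}
\langle h^2w_t,\phi\rangle+\int_Dh^2\nabla w\cdot\nabla\phi+\int_\sigma(w-y)\phi=\int_D\big(qh^2w+hf(t,x,hw)\big)\phi,\quad\phi\in H^1(D),\\
hw(0)=y_0 .
\end{gathered}
\end{equation}
The integral over $\sigma$ involves the traces on $\{s=0\}$. The \emph{relaxed system} consists of these problems, coupled with (\ref{PG}) for $g=w|_\Sigma$ and $y(0)=y_0$. It has the form (\ref{abs}) for $Y=(y,hw)\in L^2(G^+)$, with $b=0$, $\cF(t,Y)=(v+q\one_K)Y+f(t,\cdot,Y)$, and the closed form
$$\cE(Y)=\cE_G(y)-\int_\Sigma y^2+\int_\Sigma(y-w)^2+\sum_\sigma\int_{D_\sigma}h^2|\nabla w|^2,\qquad y\in V_G,\quad w|_{D_\sigma}\in H^1(D_\sigma).$$

\begin{lemma}\label{relax}
Let $U$ be an open neighbourhood of $K$. The solution $Y$ of the relaxed system is a limit, in $C([0,T];L^2(G^+))$, of solutions of (\ref{PG}) on $G^+$ with no input, initial state $y_0$, and potentials $v+v'$ with $v'\in C_c^\infty(U\cap G^+)$.
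\end{lemma}

\begin{proof}
Let $k$ be measurable, bounded above and below by positive constants, and equal to $1$ outside a compact subset of $G^+$. On $kV_{G^+}$ define
$$\cE^k(Y)=\int_{G^+}k^2|\nabla(Y/k)|^2+\sum_{\Sigma_j\ne\Sigma}\int_{\Sigma_j}Y^2 .$$
If $k$ is smooth, then $\cE^k(Y)=\cE_{G^+}(Y)+\int(\Delta k/k)Y^2$, which corresponds to the potential $-\Delta k/k$. In general, the mollifications $k_j$ of $k$ converge boundedly almost everywhere, and $\cE^{k_j}\to\cE^k$ in the sense of Mosco. Indeed, $k_jY/k$ is a recovery sequence. Moreover, if $Y_j\rightharpoonup Y$ with bounded energy, then $Y_j/k_j\rightharpoonup Y/k$ in $H^1$ and $k_j\nabla(Y_j/k_j)\rightharpoonup k\nabla(Y/k)$ in $L^2$. The coefficient $q\one_K$ can also be mollified, by Gronwall's inequality. By (P2), it is therefore enough to find $k_\eta$, equal to $1$ on $G$, such that $\cE^{k_\eta}\to\cE$ in the sense of Mosco as $\eta\to0$.

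Let $\sigma_\eta=\{\xi\in\sigma:\mathrm{dist}(\xi,\partial\sigma)>\eta\}$. In the coordinates $(\xi,s)$, put
$$k_\eta=\begin{cases}h&\mbox{on the cores }\sigma_\eta\times(\eta,\ell-\eta),\\ \eta^{1/2}&\mbox{on the membranes }\sigma_\eta\times(0,\eta),\\ \eta^{3/2}&\mbox{on the rest of $K$ (the walls).}\end{cases}$$
For small $\eta$, the chart is a translation on the membranes.

\emph{Recovery sequence.} Let $Y=(y,hw)$ have finite energy, and extend $y$ to $\hat y\in V_{G^+}$. Let $\zeta_\eta=0$ on $G$, and on $D_\sigma$ let
$$\zeta_\eta=\min\Big(1,\frac s\eta\Big)\min\Big(1,\frac{\ell-s}\eta\Big)\min\Big(1,\frac{\mathrm{dist}(\xi,\partial\sigma)}\eta\Big).$$
Then $w_\eta=\hat y+\zeta_\eta(w-\hat y)$ belongs to $V_{G^+}$, and $k_\eta w_\eta\to Y$ in $L^2$. We have $w_\eta=y$ on $G$ and $w_\eta=w$ on the cores. The energy in the walls is $O(\eta^3\cdot\eta^{-2})$. The energy in a membrane is $\eta^{-1}\int_0^\eta\int_{\sigma_\eta}(w-\hat y)^2+o(1)$, which tends to $\int_\sigma(w-y)^2$.

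\emph{Lower bound.} Let $k_\eta w_\eta\rightharpoonup Y=(y,hw)$ with bounded energy. Then $w_\eta\rightharpoonup y$ in $H^1(G)$, so $w_\eta(\cdot,0)\to y$ in $L^2(\Sigma)$. Extend the restriction of $w_\eta$ to a core by reflection to the whole chamber. These extensions are bounded in $H^1(D_\sigma)$ and converge weakly to $w$. Their traces on $\{s=\eta\}$ therefore converge in $L^2(\sigma)$ to the trace of $w$ on $\{s=0\}$. By the Cauchy--Schwarz inequality, the energy in the membrane is at least $\int_{\sigma_\eta}|w_\eta(\xi,\eta)-w_\eta(\xi,0)|^2d\xi$, which tends to $\int_\sigma(w-y)^2$. The energies in $G$ and in the cores are handled by weak lower semicontinuity.
\end{proof}

The next lemma averages the nonlinearity. Fix $x_0\in\Omega$ and put $f_0=f(0,x_0,\cdot)$.

\begin{lemma}\label{profile}
There are $c_\pm\in[-L,L]$ such that $F(r)=c_+r^+-c_-r^-$ has the following property. For every $\delta>0$ there is a function $\chi$ on $(0,1)^{d-1}$, bounded above and below by positive constants, with
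$$\int\chi^2=1,\qquad\int\chi\le\delta,\qquad\Big|\int\chi f_0(\chi r)-F(r)\Big|\le\delta(1+r^2)\quad\mbox{for all }r\in\R .$$
\end{lemma}

\begin{proof}
Let $Z_j=\log(1+j)$ and $\chi_j=(Z_j(\xi_1+1/j))^{-1/2}$. Then $\int\chi_j^2=1$ and $\int\chi_j\le2Z_j^{-1/2}$. Under the probability $\chi_j^2\,d\xi$, the function $\log\chi_j$ is uniformly distributed on an interval $I_j$ of length $Z_j/2$. The functions $\beta_\pm(\rho)=f_0(\pm e^\rho)/(\pm e^\rho)$ are bounded by $L$, and for $\pm r>0$,
$$\int\chi_jf_0(\chi_jr)=\frac r{|I_j|}\int_{I_j}\beta_\pm(\rho+\log|r|)\,d\rho .$$
Along a subsequence, the means of $\beta_\pm$ over $I_j$ converge to numbers $c_\pm$. The shift by $\log|r|$ changes such a mean by at most $4L|\log|r||/Z_j$. Since $|r\log|r||\le1+r^2$, we may take $\chi=\chi_j$ with $j$ large in the subsequence.
\end{proof}

The last lemma builds a boundary input from exponentials.

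\begin{lemma}\label{signal}
Let $g\in L^2((0,\tau)\times Q)$ vanish for $t<4\tau/5$, and let $\eta>0$. There is $R>0$ such that, for every sufficiently large $\Lambda$, one can find $g_*$ with $\|g_*-g\|_{L^2}<\eta$ and functions
$$g_n(t,\xi)=\sum_{\sigma\in\mathcal Q_n}a_\sigma e^{\lambda_\sigma t}\one_\sigma(\xi),\qquad\lambda_\sigma\ge\Lambda,\qquad|a_\sigma|\le Re^{-4\lambda_\sigma\tau/5},$$
with $g_n\rightharpoonup g_*$ in $L^2((0,\tau)\times Q)$. The pairs $(a_\sigma,\lambda_\sigma)$ lie in a finite set that does not depend on $n$.
\end{lemma}

\begin{proof}
By density we may assume that $g=p^{-1}\sum_{j=1}^pb_j(\xi)\one_{\{t>t_j\}}$, with $t_j\ge4\tau/5$ and step functions $b_j$. Take $R>2\max_j\|b_j\|_\infty$. As $\Lambda\to\infty$, the left side of (\ref{phr}) tends to $\one_{\{t>t_*\}}$ in $L^2(0,\tau)$. For fixed $\Lambda$, the series converges uniformly on $[0,\tau]$. So for large $\Lambda$, and then large $k_0$, the function
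$$g_*=\sum_{j=1}^p\sum_{k=1}^{k_0}\frac1{2p\,k!}\Big(2(-1)^{k-1}b_j(\xi)e^{-k\Lambda t_j}e^{k\Lambda t}\Big)$$
is within $\eta$ of $g$. Since $\sum_{k\ge1}1/k!<2$, it is a convex combination of $0$ and the functions in parentheses, all of which obey the required bounds. Choose an infinite sequence of these finitely many functions in which each occurs with asymptotic frequency equal to its weight. On the cubes of the $i$-th layer of $\mathcal Q_n$ in the direction $\xi_1$, let $g_n$ be the $i$-th term of the sequence, with $\xi$ frozen at a point of the cube. Then $(g_n)$ is uniformly bounded and $g_n\rightharpoonup g_*$.
\end{proof}

\section{The proof of the main results}\label{proofs}

\subsection{Proof of Theorem \ref{thm}}

We treat in turn one chamber, one cell and the general case.

\subsubsection{One chamber emits one exponential}

Fix a cell, with a chart, a constant $c_0$ and a set $S$ as in Lemma \ref{cells}(ii). We call $\sigma\in\mathcal Q_n$ \emph{good} if $|\sigma\cap S|\ge|\sigma|/2$.

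\begin{proposition}\label{chamber}
Let $R>0$ and $0<\tau\le T$. For every sufficiently large $\lambda$ there is $n_0$ with the following property. Let $n\ge n_0$, $\sigma\in\mathcal Q_n$ and $|a|\le Re^{-4\lambda\tau/5}$, and suppose that $\sigma$ is good or $a=0$. Then there are $h,q\in L^\infty(D_\sigma)$, with $\mathrm{ess\,inf}\,h>0$, such that for every $y\in L^2((0,\tau)\times\sigma)$ the solution of (\ref{PC}) satisfies
\begin{equation}\label{emit}
\|w-ae^{\lambda t}\|_{L^2((0,\tau)\times\sigma)}\le e^{-\lambda\tau/6}\Big(|\sigma|^{1/2}+\|y_0\|_{L^2(D_\sigma)}+\|y\|_{L^2((0,\tau)\times\sigma)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
After changing the signs of $y_0$, $y$, $w$ and replacing $f(t,x,r)$ by $-f(t,x,-r)$, we may assume that $a\ge0$.

Throughout this proof, the measures on $\sigma$ and on $D=D_\sigma$ are divided by $|\sigma|$. This does not affect (\ref{PC}). Thus $\int_\sigma$ is a mean value, and $\int_D\phi=\int_0^\ell\int_\sigma\phi J\,d\xi\,ds$, where $J$ is the smooth positive Jacobian of the chart. We write $\|\cdot\|$ for the norm of $L^2(D)$. The bracket in (\ref{emit}) becomes
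$$I=1+\|y_0\|+\|y\|_{L^2((0,\tau)\times\sigma)} .$$

We shall choose $\lambda$ large, then $\delta$ small, then $n$ large. Constants $C$ depend only on the chart, $c_0$, $R$, $\tau$ and $L$. Constants $C_\lambda$ and $C_{\lambda,\delta}$ may depend also on the indicated parameters. None depends on $n$, $\sigma$, $a$ or $y$. We denote by $\kappa$ and $\omega$ any quantities of the form
$$\kappa=Ce^{C\sqrt\lambda-\lambda\tau/5},\qquad\omega=C_\lambda\delta+C_{\lambda,\delta}/n .$$
It suffices to bound the left side of (\ref{emit}) by $\kappa I+\omega$.

\medskip
{\bf Step 1. The coefficients.} Put
$$M=e^{3\lambda\tau/5},\qquad\mu=C_0\sqrt\lambda,\qquad q=\lambda-c_+,$$
where $C_0\ge1$ is fixed in Step 2, and let $\delta\le1/M$. Rescale the function $\chi$ of Lemma \ref{profile} to $\sigma$ and extend it periodically. The mean of $\int_D\chi|y_0|$ over all translates of $\chi$ is at most $\delta\int_D|y_0|$. We replace $\chi$ by a translate for which
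\begin{equation}\label{shift}
\int_D\chi|y_0|\le\delta\int_D|y_0|\le CI/M .
\end{equation}
This preserves the properties in Lemma \ref{profile}. Define
$$h=Me^{-\mu s}\psi,\qquad\psi=\chi(\xi)+\theta\one_{\{y_0>0\}},\qquad\theta=aM\,\frac{\int_De^{-2\mu s}\chi^2}{\int_De^{-\mu s}y_0^+},$$
with $\theta=0$ if $a=0$. For good $\sigma$ the denominator is at least $e^{-\mu\ell}/C$. Hence $0\le\theta\le\kappa$, and $\theta\le1$ for large $\lambda$. With $\vartheta=\theta^2+2\delta$ we get
\begin{equation}\label{psi}
0\le\int_\sigma(\psi^2-\chi^2)\,d\xi\le\vartheta\le3\qquad\mbox{for all }s .
\end{equation}
Let $m=\int_Dh^2$ and $m_0=M^2\int_De^{-2\mu s}\chi^2$. Both are comparable to $M^2/\mu$, and $m_0\le m\le(1+C\vartheta)m_0$. The exponents have been chosen so that
\begin{equation}\label{small}
e^{\lambda\tau}/m\le\kappa,\qquad\vartheta ae^{\lambda\tau}\le\kappa .
\end{equation}

\medskip
{\bf Step 2. Poincar\'e inequalities.} For $\phi\in H^1(D)$ put
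$$\bar\phi=\frac1m\int_Dh^2\phi,\qquad\tilde\phi=\phi-\bar\phi,\qquad\phi^\sharp(s)=\int_\sigma\chi^2\phi\,d\xi,\qquad\cD(\phi)=\int_Dh^2|\nabla\phi|^2 .$$
The functions $h$ and $\chi$ lie between $C_{\lambda,\delta}^{-1}$ and $C_{\lambda,\delta}$. The Poincar\'e inequality on $\sigma$, followed by the trace inequality in the variable $s$, gives
\begin{equation}\label{transv}
\|\phi-\phi^\sharp\|^2\le C_{\lambda,\delta}\,n^{-2}\cD(\phi),\qquad\int_\sigma|\phi(\xi,0)-\phi^\sharp(0)|^2d\xi\le C_{\lambda,\delta}\,n^{-1}\cD(\phi).
\end{equation}
An integration by parts gives Hardy's inequality
$$\int_0^\ell e^{-2\mu s}|\phi^\sharp-\phi^\sharp(0)|^2ds\le\mu^{-2}\int_0^\ell e^{-2\mu s}|\partial_s\phi^\sharp|^2ds .$$
Moreover $|\partial_s\phi^\sharp|^2\le\int_\sigma\chi^2|\partial_s\phi|^2$, $\chi\le\psi$ and $\int_\sigma\psi^2\le4$. Thus, for large $n$,
$$\|h\tilde\phi\|^2+m|\bar\phi-\phi^\sharp(0)|^2=\|h(\phi-\phi^\sharp(0))\|^2\le C\mu^{-2}\cD(\phi),$$
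where $C$ depends only on the chart. We can therefore fix $C_0$ so that, for large $\lambda$ and $n$,
\begin{equation}\label{poinc}
(\lambda+2L)\|h\tilde\phi\|^2\le\tfrac12\cD(\phi),\qquad\int_\sigma\tilde\phi(\xi,0)^2d\xi\le CM^{-2}\cD(\phi).
\end{equation}

\medskip
{\bf Step 3. Averaging the nonlinearity.} Let $\Gamma(r)=hf(t,x,hr)-h^2F(r)$, a function of $(t,x,r)$. It vanishes at $r=0$ and is $2Lh^2$-Lipschitz in $r$. By (\ref{F}),
$$|\psi f(t,x,\psi r')-\chi f_0(\chi r')|\le L(\psi^2-\chi^2)|r'|+L\chi .$$
We take $r'=Me^{-\mu s}r$ and use (\ref{psi}) and Lemma \ref{profile}. This gives, for all $t$, $s$ and $r$,
\begin{equation}\label{cross}
\Big|\int_\sigma\Gamma(r)\,d\xi\Big|\le2L\vartheta M^2e^{-2\mu s}|r|+C_\lambda\delta(1+r^2).
\end{equation}
We claim that, for $\phi\in H^1(D)$ and $r\in\R$,
\begin{align}
\Big|\int_D\Gamma(\phi)\Big|&\le C\vartheta\int_Dh^2|\phi|+\omega\big(1+\|h\phi\|^2+\cD(\phi)\big),\label{av1}\\
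\Big|\int_D\Gamma(r)\tilde\phi\Big|&\le\big(C\vartheta M|r|+\omega(1+r^2)\big)\cD(\phi)^{1/2},\label{av2}\\
\Big|\int_D\Gamma(r)\tilde\phi\Big|&\le CM|r|\,\cD(\phi)^{1/2}.\label{av3}
\end{align}
The last estimate follows from $|\Gamma(r)|\le2Lh^2|r|$ and (\ref{poinc}). For the first two, replace $\phi$ by $\phi^\sharp$, replace $\tilde\phi$ by $\tilde\phi^\sharp$, and freeze the variable $\xi$ in $J$ at the centre of $\sigma$. By (\ref{transv}) and (\ref{poinc}), the errors are at most $C_{\lambda,\delta}n^{-1}(\|h\phi\|+\cD(\phi)^{1/2})$ and $C_{\lambda,\delta}n^{-1}|r|\cD(\phi)^{1/2}$ respectively. Now apply (\ref{cross}) for each $s$. By Jensen's inequality,
$$\int_0^\ell M^2e^{-2\mu s}|\phi^\sharp|\,ds\le C\int_Dh^2|\phi|\le CM\|h\phi\|,\qquad\int_0^\ell|\phi^\sharp|^2ds\le C_\lambda\|h\phi\|^2,$$
and the same holds for $\tilde\phi$. Together with (\ref{poinc}), this proves (\ref{av1}) and (\ref{av2}).

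\medskip
{\bf Step 4. The positive and negative masses.} Let $P_\pm(t)=m^{-1}\int_Dh^2w^\pm$. Test (\ref{PC}) with $\pm\min(1,w^\pm/\eta)$ and let $\eta\to0$. The gradient term and the boundary term containing $w$ have the favourable sign, so
$$P_\pm(t)\le P_\pm(0)+(\lambda+2L)\int_0^tP_\pm+\frac1m\int_0^t\!\!\int_\sigma|y| .$$
By (\ref{shift}) and the choice of $\theta$, we have $mP_-(0)\le CI$ and $|mP_+(0)-am_0|\le CI$. With Gronwall's inequality we obtain
\begin{equation}\label{mass}
P_-\le Ce^{\lambda t}\frac Im,\qquad|\bar w|\le P_++P_-\le Ce^{\lambda t}\Big(a+\frac Im\Big),\qquad|\bar w(0)-a|\le C\Big(\vartheta a+\frac Im\Big).
\end{equation}
Put $b=e^{\lambda\tau}(a+I/m)$, so that $|\bar w|\le Cb$ on $[0,\tau]$.

\medskip
{\bf Step 5. The fluctuation.} Test (\ref{PC}) with $\tilde w$. Since $\int_Dh^2\tilde w=0$,
$$\int_Dhf(t,x,hw)\tilde w\le L\|h\tilde w\|^2+\int_D\Gamma(\bar w)\tilde w .$$
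Using (\ref{poinc}), we get
\begin{equation}\label{fluct}
\frac d{dt}\|h\tilde w\|^2+\cD(w)\le\frac CM\big(\|y(t)\|_{L^2(\sigma)}+b\big)\cD(w)^{1/2}+2\Big|\int_D\Gamma(\bar w)\tilde w\Big|,
\end{equation}
and $\|h\tilde w(0)\|\le\|y_0\|\le I$. With (\ref{av3}), this yields
\begin{equation}\label{crude}
\sup_{t\le\tau}\|h\tilde w\|+\Big(\int_0^\tau\cD(w)\Big)^{1/2}\le C(I+Mb).
\end{equation}

Suppose first that $a\le I/m$. Then $b\le\kappa I$ by (\ref{small}). Hence $|\bar w|+ae^{\lambda t}\le\kappa I$. By (\ref{poinc}) and (\ref{crude}), we also have $\|\tilde w\|_{L^2((0,\tau)\times\sigma)}\le C(I/M+b)\le\kappa I$. The proof is complete in this case.

From now on $I<am$. Then $I\le C_\lambda$ and $b\le2ae^{\lambda\tau}\le2Re^{\lambda\tau/5}$, so (\ref{crude}) gives
\begin{equation}\label{bdd}
\int_0^\tau\big(\|hw\|^2+\cD(w)\big)\le C_\lambda .
\end{equation}
We return to (\ref{fluct}) and use (\ref{av2}) instead of (\ref{av3}). With (\ref{poinc}) and (\ref{small}), we find
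\begin{equation}\label{fine}
\|\tilde w\|_{L^2((0,\tau)\times\sigma)}\le C\Big(\frac IM+\frac b{M^2}+\vartheta b\Big)+\omega\le\kappa I+\omega .
\end{equation}

\medskip
{\bf Step 6. The mean.} Test (\ref{PC}) with $1$. Since $F(w)=c_+w+(c_+-c_-)w^-$ and $q+c_+=\lambda$,
$$\bar w'-\lambda\bar w=(c_+-c_-)P_-+\frac1m\int_D\Gamma(w)+\frac1m\int_\sigma(y-\bar w-\tilde w).$$
Apply the variation of constants formula, with (\ref{av1}), (\ref{mass}) and (\ref{bdd}). The bounds in (\ref{mass}) grow like $e^{\lambda t}$, so the factor $e^{\lambda\tau}$ appears only once:
$$\sup_{t\le\tau}|\bar w-ae^{\lambda t}|\le Ce^{\lambda\tau}\Big(\vartheta a+\frac{I+a+\|\tilde w\|_{L^2((0,\tau)\times\sigma)}}m\Big)+\omega .$$
By (\ref{small}) and (\ref{fine}), the right side is at most $\kappa I+\omega$. Adding (\ref{fine}) completes the proof.
\end{proof}

\subsubsection{One cell replaces a late boundary input}

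\begin{proposition}\label{fill}
Let $G$ be a perforated domain, $K$ one of its cells, $U$ an open neighbourhood of $K$, $v\in C_c^\infty(G)$ and $0<\tau\le T$. Let $g\in L^2((0,\tau)\times\Sigma)$ vanish for $t<4\tau/5$, and let $y[g]$ solve (\ref{PG}) with initial state $y_0$. Then $y[g]$ is a limit, in $C([0,\tau];L^2(G))$, of restrictions of solutions of (\ref{PG}) on $G^+=G\cup K$ with no input, initial state $y_0$, and potentials $v+v'$ with $v'\in C_c^\infty(U\cap G^+)$.
\end{proposition}

\begin{proof}
Write $\|\cdot\|_\Sigma$ for the norm of $L^2((0,\tau)\times\Sigma)$. There is a constant $A$, which does not depend on the chart of $K$, such that for all inputs $g_1$ and $g_2$,
\begin{equation}\label{lip}
\sup_{t\le\tau}\|y[g_1]-y[g_2]\|_{L^2(G)}+\|y[g_1]-y[g_2]\|_\Sigma\le A\|g_1-g_2\|_\Sigma .
\end{equation}
Let $\eta>0$. By Lemma \ref{cells}(ii), choose the chart so that $\|g\one_{Q\setminus S}\|_\Sigma<\eta$. Let $R$ be given by Lemma \ref{signal}. Take $\Lambda$ so large that this lemma applies, that Proposition \ref{chamber} applies to all $\lambda\ge\Lambda$, and that
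\begin{equation}\label{Lam}
Ae^{-\Lambda\tau/6}\le\tfrac12,\qquad2e^{-\Lambda\tau/6}\big(|Q|^{1/2}+\|y_0\|_{L^2(\Omega)}+\|y[g]\|_\Sigma+2A\eta\big)<\eta .
\end{equation}
Let $g_*$ and $g_n$ be as in Lemma \ref{signal}, and let $S_n$ be the union of the good cubes of $\mathcal Q_n$. By the Lebesgue density theorem, $\one_{S_n}\to\one_S$ almost everywhere. Since $(g_n)$ is uniformly bounded,
$$g_n':=\one_{S_n}g_n\rightharpoonup g':=\one_Sg_*,\qquad\|g'-g\|_\Sigma<2\eta .$$
By (P1), $y[g'_n]\to y[g']$ in both norms on the left of (\ref{lip}).

Only finitely many rates $\lambda_\sigma$ occur. So for large $n$ we can equip every chamber with the coefficients that Proposition \ref{chamber} associates with the value of $g_n'$ on its cube. Let $(y,w)$ be the solution of the relaxed system, so that $y=y[w|_\Sigma]$, and put $\rho_n=\|w-g'_n\|_\Sigma$. We sum the squares of (\ref{emit}) over $\sigma$ and use (\ref{lip}):
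$$\rho_n\le e^{-\Lambda\tau/6}\big(|Q|^{1/2}+\|y_0\|_{L^2(\Omega)}+\|y[g'_n]\|_\Sigma+A\rho_n\big).$$
By (\ref{Lam}), $\limsup\rho_n<\eta$. Hence $\limsup_n\sup_{t\le\tau}\|y-y[g]\|_{L^2(G)}\le3A\eta$. Fix a large $n$ and apply Lemma \ref{relax}. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\subsubsection{The general case}

{\bf Step 1. Reduction to a small support.} We may assume that $u$ is continuous with compact support in $(0,T)\times O$. Fix $\alpha\in(0,1)$ with $\alpha|\Omega|<\epsilon/2$. In each cube of side $1/n$ of the standard grid that lies in $O$, take the concentric open cube of volume fraction $\alpha$. Let $B_n$ be the union of these smaller cubes. Then $\alpha^{-1}\one_{B_n}u\rightharpoonup u$ in $L^2$, so by (P1) the corresponding solutions of (\ref{Add}) converge to $z$ in $C([0,T];L^2(\Omega))$.

Fix a large $n$. Add to $B_n$ two small balls in $O$ centred at density points of $\{y_0>0\}$ and $\{y_0<0\}$. Join the finitely many components by thin neighbourhoods of polygonal paths in $O$. We obtain a connected open set $E\subset O$, with $|E|<\epsilon$, in which $y_0$ changes sign. After one more arbitrarily small change of the control in $L^2$, we may thus assume that there are connected open sets
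$$U_0\Subset U\Subset E$$
such that $u=0$ outside $U_0$ and $y_0$ changes sign in $U_0$.

\medskip
{\bf Step 2. A local energy estimate.} Let $U'\Subset U''\subset\Omega$ be open. Suppose that $y$ and $z$ solve the uncontrolled equation in $\Omega\setminus\overline{U'}$, vanish on $\partial\Omega$, and have the same initial value. Choose $\zeta$ vanishing near $\overline{U'}$, with $1-\zeta\in C_c^\infty(U'')$. Testing the equation of $r=y-z$ with $\zeta^2r$ gives
$\frac d{dt}\int\zeta^2r^2\le2\int|\nabla\zeta|^2r^2+2L\int\zeta^2r^2$.
Hence, for $\tau\le T$,
\begin{equation}\label{cacc}
\sup_{t\le\tau}\|y-z\|_{L^2(\Omega\setminus U'')}\le C\|y-z\|_{L^2((0,\tau)\times(\Omega\setminus U'))},\qquad C=C(U',U'',L,T).
\end{equation}

\medskip
{\bf Step 3. Filling the cells one by one.} Let $N\ge1$ and $t_i=(4/5)^{N-i}T$ for $0\le i\le N$. Take cells $K_1,\dots,K_N\subset U_0$ as in Lemma \ref{cells}(i), and put $G_i=\Omega\setminus\bigcup_{j>i}K_j$. Then $G_N=\Omega$, and each $U\cap G_i$ is connected. We construct potentials $v_i\in C_c^\infty(U\cap G_i)$ by induction. Let $y^i$ be the solution of (\ref{PG}) on $G_i$ with potential $v_i$, no input and initial state $y_0$, and let
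$$X_i=\|y^i-z\|^2_{L^2((0,t_i)\times(\Omega\setminus U))}+\|y^i(t_i)-z(t_i)\|^2_{L^2(\Omega\setminus U)} .$$

Take $v_0=0$. Then $\|y^0(t)\|_{L^2(G_0)}\le e^{LT}\|y_0\|_{L^2(\Omega)}$, whatever the cells are. By (\ref{cacc}) for the pair $(U_0,U)$, we get $X_0\le Ct_0$ with $C$ independent of $N$.

Suppose that $v_{i-1}$ has been chosen. Let $z'$ solve (\ref{Add}) on $(t_{i-1},t_i)$ with the same control $u$, starting from the state equal to $y^{i-1}(t_{i-1})$ on $\Omega\setminus U$ and to $z(t_{i-1})$ on $U$. Then
$$\|z'(t)-z(t)\|_{L^2(\Omega)}\le e^{L(t-t_{i-1})}\|y^{i-1}(t_{i-1})-z(t_{i-1})\|_{L^2(\Omega\setminus U)} .$$
Consider the function equal to $y^{i-1}$ before $t_{i-1}$ and to $z'$ afterwards. If it is put in place of $y^i$ in the definition of $X_i$, the result is at most $e^{(2L+1)(t_i-t_{i-1})}X_{i-1}$.

By Lemma \ref{runge}, this function can be approximated, in the norms that define $X_i$, by solutions of (\ref{PG}) on $G_{i-1}$ with potential $v_{i-1}$, initial state $y_0$, and an input on the window of $K_i$ that vanishes for $t<t_{i-1}=4t_i/5$. Proposition \ref{fill}, with $\tau=t_i$, replaces this input by a static potential on $G_i=G_{i-1}\cup K_i$, with an arbitrarily small error. We thus obtain $v_i\in C_c^\infty(U\cap G_i)$ with
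$$X_i\le e^{(2L+1)(t_i-t_{i-1})}X_{i-1}+t_0/N .$$

It follows that $X_N\le Ct_0=CT(4/5)^N$, with $C$ independent of $N$. The function $y^N$ solves (\ref{Eq}) with the static control $v_N\in C_c^\infty(U)$. Estimate (\ref{cacc}) for the pair $(U,E)$ now gives (\ref{track}) when $N$ is large. \qed

\subsection{Proof of Corollary \ref{cor1}}

By Remark \ref{fpz}, some additive control gives $\|z(T)-y^d\|_{L^2(\Omega)}<\epsilon/2$. Apply Theorem \ref{thm} with $\epsilon/2$. \qed

\subsection{Proof of Corollary \ref{cor2}}

Apply Corollary \ref{cor1} with a sufficiently small tolerance. We obtain $E\subset O$ and a static control $v_1$ whose solution $y$ satisfies
$$\|y(T)-y^d\|_{L^2(\Omega\setminus E)}<\epsilon/3,\qquad\|y^d\|_{L^2(E)}<\epsilon/3 .$$
Choose $k>0$ with $e^{-k}\|y(T)\|_{L^2(\Omega)}<\epsilon/3$. Then $\|e^{-k\one_E}y(T)-y^d\|_{L^2(\Omega)}<\epsilon$.

At time $T_1=T-\tau$, switch to $v_2=-(k/\tau)\one_E$. Since $\Delta+v_2$ generates a contraction semigroup, the final state is
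$$\exp(\tau\Delta-k\one_E)\,y(T-\tau)+O(\tau)\qquad\mbox{in }L^2(\Omega).$$
As $\tau\to0$, we have $e^{t\tau\Delta}\to\mathrm{Id}$ strongly, uniformly for $t\in[0,1]$. The variation of constants formula then gives $\exp(\tau\Delta-k\one_E)\to e^{-k\one_E}$ strongly. So the final state tends to $e^{-k\one_E}y(T)$, and it suffices to take $\tau$ small. \qed

\subsection{Proof of Corollary \ref{cor3}}

Assume (i). The continuous curve $z(t)-e^{t\Delta}y_0$ vanishes at $t=0$. It is therefore a limit in $C([0,T];L^2(\Omega))$ of smooth functions $\phi$ with compact support in $(0,T]\times\Omega$. Each function $z'=e^{t\Delta}y_0+\phi$ solves (\ref{Add}) with $u=\phi_t-\Delta\phi-f(t,x,z')\in L^2$. Theorem \ref{thm} gives (ii).

If (i) fails, say $y_0\ge0$, then $y\ge0$ for every control by the maximum principle. So (ii) fails for any curve with $z(T)=-1$. \qed

\subsection{Proof of Proposition \ref{sharp}}

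(a) The semigroup $e^{t(\Delta+v\one_O)}$ is self-adjoint. Hence $\int_\Omega y(T)y_0=\int_\Omega y(T/2)^2\ge0$, which implies the claim.

(b) By Sard's theorem there is $\phi\in C^\infty(\overline\Omega)$ such that $\phi<0$ on $O$, $\phi>1$ on $\partial\Omega$, $y_0\ge c$ on $\{\phi\le1\}$, and $\nabla\phi\ne0$ on $\{0\le\phi\le1\}$. Choose $H\in C^2(\R)$ with $H\le c$, $H(r)=c(r^+)^3$ for $r\le1/2$, and $H(r)=-\|y_0\|_\infty$ for $r\ge1$. Then $\psi=H(\phi)$ vanishes on $O$, is negative on $\partial\Omega$, and satisfies $\psi\le y_0$. For small $\alpha>0$ we have $\Delta\psi>L|\psi|$ on $\{0<\phi\le2\alpha\}$.

Let $\zeta\ge0$ be smooth, equal to $0$ on $\{\phi\le\alpha\}$ and to $1$ on $\{\phi\ge2\alpha\}$. Put
$$A=1+\max(|\Delta\psi|+L|\psi|),\qquad\underline y=\psi-At\zeta .$$
Considering these two regions and the region between them separately, we find $T_*>0$ such that $\underline y_t\le\Delta\underline y-L|\underline y|$ for $t\le T_*$. Since $\underline y=0$ on $O$, it is a subsolution of (\ref{Eq}) for every bounded $v$. The comparison principle gives $y\ge\underline y\ge-C$. \qed

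\end{document}
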